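# Markov Policies and Value-Iteration in Undiscounted Stochastic Games

Claude

*Autonomous unpublished manuscript*

In a two-person, zero-sum stochastic game with finitely many states and actions, a player who uses only the current state and a clock may be unable to obtain the value. We determine what he can obtain when play is evaluated by the lower limit of the expected average rewards. No assumption is made on the transition law. This Markov guarantee equals the reward that a single stationary policy can secure throughout an arbitrarily long range of small interest rates. It is algebraic and computable for rational data, and it is approached by policies whose action probabilities are proportional to powers of time. It is also the limit, as a parameter tends to zero, of the growth rate of a value-iteration scheme that solves one matrix game per state. A finite memory that the opponent can observe does not increase it.

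---

LET $\Omega=\{1,\dots,N\}$ be the state space of a zero-sum stochastic game, and let $K(i)$ and $L(i)$ be the finite action sets of players 1 and 2 in state $i$. The actions $k,l$ give player 1 the reward $q_i^{k,l}$ and lead to state $j$ with probability $P_{ij}^{k,l}$. Both players observe the states and the past actions. If $q_n$ is the reward at stage $n$, a pair of policies is evaluated by

$$g(\sigma,\tau)_i=\liminf_{n\to\infty}E_{i,\sigma,\tau}\,(q_1+\cdots+q_n)/n. \tag{1}$$

This game has a value $g^*$ (Mertens and Neyman [14]), which is the limit of the normalized discounted values (Bewley and Kohlberg [2]).

Federgruen [6] gave two successive approximation methods for the case where $g^*$ is independent of the initial state and both players have stationary optimal policies. Each step solves $N$ small matrix games and produces a stationary policy. A sequence of stationary policies, used one per stage, is a *Markov policy*. So to see how far policies of this kind reach when the assumptions of [6] are dropped, one has to find the *Markov guarantee*

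$$\gamma^*_i=\sup_{\sigma\ \mathrm{Markov}}\ \inf_\tau\ g(\sigma,\tau)_i,\qquad i\in\Omega. \tag{2}$$

It can be smaller than $g^*$, as in the Big Match of Gillette [11] and Blackwell and Ferguson [3]. Flesch, Thuijsman and Vrieze [9] showed that Markov policies can do better than stationary ones, and they gave conditions under which they cannot. The same authors proved that a player who has an optimal policy has a Markov optimal policy [8]. The best *stationary* guarantee is a finite-dimensional problem (see Filar et al. [7]). In contrast, (2) ranges over infinite sequences, and we know of no earlier characterization of it, or method of computing it, for general games.

We prove three results, each valid for all finite games under criterion (1).

The first is a formula. Let $v(r,f)$ be the normalized discounted reward that the stationary policy $f$ guarantees at interest rate $r$. Theorem 1 shows that

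$$\gamma^*_i=\lim_{\Lambda\to\infty}\ \lim_{r\to0}\ \max_f\ \min_{r/\Lambda\le s\le r}v(s,f)_i. \tag{3}$$

With $\Lambda=1$ the inner limit is $g_i^*$, and with the two limits interchanged one obtains the stationary guarantee. The theorem also shows that $\gamma^*$ is algebraic and computable for rational data, so that the existence of $\epsilon$-optimal Markov policies for all $\epsilon>0$ is decidable. Moreover, $\gamma^*$ is approached by *power policies*. These choose action $k$ in state $i$ at stage $n$ with probability

$$c_{ik}(n_0+n)^{-a_{ik}}\Big/\sum_{k'}c_{ik'}(n_0+n)^{-a_{ik'}}, \tag{4}$$

where $c_{ik}\ge0$ and the $a_{ik}\ge0$ are rational. Periodic or irregular uses of the clock therefore gain nothing.

The second result is a successive approximation method. In each matrix game of ordinary value-iteration, duplicate the columns, and in the duplicates raise the large differences of continuation values to the power $1-\eta$. The growth rate of the resulting iteration tends to $\gamma^*$ as $\eta\to0$ (Theorem 2).

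The third result is that a finite memory, updated in any time-dependent way but visible to the opponent, does not raise the guarantee above $\gamma^*$ (Theorem 3). For the Big Match this is due to Hansen, Ibsen-Jensen and Neyman [13], who also showed that a private memory does help in that game [12].

The main step is the upper bound on $\gamma^*$ in Section 3. There we give player 2 a two-parameter family of potential functions such that any one mixed action of player 1 can do well against only a small part of the family. Our tools have known antecedents. The semialgebraic method comes from [2]. Policies with monomial probabilities were used by Frederiksen and Miltersen [10] and Oliu-Barton [16]. Lemma 2 is a form of the stability under relative perturbations proved by Solan [17], and a related reweighting of value differences appears in [1].

Section 1 contains notation and three lemmas. Section 2 constructs Markov policies, Section 3 proves the characterization, and Section 4 treats value-iteration. Public memory is the subject of the appendix, Section 5.

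## 1. NOTATION AND PRELIMINARIES

We scale the rewards so that $|q_i^{k,l}|\le1$. The maximum norm is written $|\cdot|$, vector inequalities hold componentwise, and a scalar added to a vector is added to every component. We put $\langle d\rangle^a=\operatorname{sign}(d)|d|^a$. The letter $C$ denotes constants that depend *only on the game* and may change from line to line. The constants in $O(\delta)$, and the threshold implied by "$\delta$ small," likewise depend only on the game.

We use the following facts about semialgebraic sets and functions (see [4]).

- (F1) A set defined by a first-order formula over the ordered field of reals is semialgebraic. For rational coefficients the quantifiers can be eliminated effectively.
- (F2) A semialgebraic family of nonempty sets has a semialgebraic selection.
- (F3) For large $T$, a semialgebraic function of $T$ is continuous and monotone. It is either zero or of the form $(c+o(1))T^\alpha$, with $c\ne0$ and $\alpha$ rational.
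- (F4) In a semialgebraic family of functions of one variable, the number of intervals of monotonicity is uniformly bounded.

Let $\Phi$ be the set of stationary policies of player 1. For $f\in\Phi$ and $l\in L(i)$ write $q(f,l)_i=\sum_kf_{ik}q_i^{k,l}$ and $P(f,l)_{ij}=\sum_kf_{ik}P_{ij}^{k,l}$. For $T>0$ and $z\in\mathbb R^N$ define

$$D_T(f,z)_i=\min_{l\in L(i)}\Big\{q(f,l)_i+T\sum_jP(f,l)_{ij}(z_j-z_i)\Big\}. \tag{5}$$

The vector $v(r,f)$, with components $\min_\tau E_{i,f,\tau}\sum_{n\ge1} r(1+r)^{-n}q_n$, is the unique solution of $v=D_{1/r}(f,v)$.

We say that $f$ *$\epsilon$-supports* the vector $u$ *at scale* $T$ if there is a vector $z$, called a witness, such that

$$|z-u|\le\epsilon,\qquad D_T(f,z)\ge u-\epsilon. \tag{6}$$

**LEMMA 1.** (a) *The scales at which $f$ $\epsilon$-supports $u$ form an interval.*

(b) *Let $f$ $\epsilon$-support $u$ at scale $T$. If $|w-u'|\le\epsilon$ and $D_T(f,w)\le u'+\epsilon$, then $u\le u'+6\epsilon$. In particular, $v(1/T,f)\ge u-6\epsilon$.*

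*Proof.* (a) Let $z,z'$ be witnesses at $T,T'$, and let $S=\alpha T+(1-\alpha)T'$ with $0\le\alpha\le1$. Then $(\alpha Tz+(1-\alpha)T'z')/S$ is a witness at $S$.

(b) Let $z$ be a witness, and let $i$ maximize $z_i-w_i$. Then $D_T(f,z)_i\le D_T(f,w)_i$, so $u_i-u'_i\le2\epsilon$. Hence $z-w\le4\epsilon$ and $u-u'\le6\epsilon$. For the last claim take $w=u'=v(1/T,f)$. ∎

A *$\delta$-distortion* is an odd function $\varphi$, positive on $(0,\infty)$, such that

$$|\log(\varphi(a)/a)-\log(\varphi(b)/b)|\le\delta\,|\log a-\log b|,\qquad a,b>0.$$

For $\delta<1$ it is continuous and increasing. An example is $\langle d\rangle^{1+t}$ with $|t|\le\delta$. The next lemma replaces distorted differences by true differences, and absorbs relative errors of size $\delta$ at the same time.

**LEMMA 2.** *Let $\delta$ be small, $\varphi$ a $\delta$-distortion, $T>0$ and $|u|\le2$. Put $e_{ij}=\varphi(T(u_j-u_i))$. There are vectors $w^+,w^-$ with*

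$$|w^\pm-u|\le C\delta,\qquad \varphi(T)\,|w_j^\pm-w_i^\pm|\le2|e_{ij}|,$$

*such that for every $i$, every probability vector $p$ and every $|c|\le4$,*

$$\sum_jp_j(e_{ij}+\delta|e_{ij}|)\ge c\ \Longrightarrow\ \varphi(T)\sum_jp_j(w^+_j-w^+_i)\ge c-C\delta,$$

$$\sum_jp_j(e_{ij}-\delta|e_{ij}|)\le c\ \Longrightarrow\ \varphi(T)\sum_jp_j(w^-_j-w^-_i)\le c+C\delta.$$

*Proof.* Number the states so that $u_1\le\cdots\le u_N$. Let $\rho=N^{2\delta}(1+\delta)/(1-\delta)$ and define

$$w_1^\pm=u_1,\qquad w^\pm_{a+1}-w^\pm_a=\rho^{\pm a}\,e_{a,a+1}/\varphi(T). \tag{7}$$

For $x,y>0$ the ratio $\varphi(xy)/\varphi(y)$ lies between $x^{1-\delta}$ and $x^{1+\delta}$. It is therefore $x+O(\delta)$ for $x\le4$, which gives $|w^\pm-u|\le C\delta$.

If at most $N$ nonnegative numbers $s_a$ sum to one, then $\sum s_a^{1+\delta}\ge N^{-\delta}$ and $\sum s_a^{1-\delta}\le N^\delta$. Consequently

$$N^{-\delta}e_{ij}\le\sum_{a=i}^{j-1}e_{a,a+1}\le N^\delta e_{ij},\qquad i<j.$$

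This gives the bound on $|w^\pm_j-w^\pm_i|$. Treating $j>i$ and $j<i$ separately, it also gives

$$\varphi(T)(w_j^+-w_i^+)\ge\frac{\rho^iN^{-\delta}}{1+\delta}\,(e_{ij}+\delta|e_{ij}|),\qquad
\varphi(T)(w_j^--w_i^-)\le\frac{\rho^{-i}N^{\delta}}{1-\delta}\,(e_{ij}-\delta|e_{ij}|).$$

Both factors are independent of $j$ and equal to $1+O(\delta)$. Multiply by $p_j$ and sum. ∎

The third lemma expresses an approximate symmetry of finite games: probabilities and value differences may be raised to a common power.

**LEMMA 3.** *For every small $\delta$ there is a $t_0\in(0,\delta]$ with the following property. Given $f\in\Phi$ and $t\in[0,t_0]$, let $\tilde f\in\Phi$ have $\tilde f_{ik}$ proportional to $f_{ik}^{1/(1+t)}$. Fix $i$ and $l$, and put $p_j=P(f,l)_{ij}$ and $\tilde p_j=P(\tilde f,l)_{ij}$. Then:*

(a) *$p_j/2\le\tilde p_j^{\,1+t}\le2p_j$ for all $j$.*

(b) *For all real $e_1,\dots,e_N$ and all $|c|\le2$,*

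$$q(\tilde f,l)_i+\sum_j\tilde p_je_j\le c\ \Longrightarrow\ q(f,l)_i+\sum_jp_j\big(\langle e_j\rangle^{1+t}-\delta|e_j|^{1+t}\big)\le c+\delta.$$

*Proof.* For $n$ nonnegative numbers,

$$\sum x_k^{1+t}\le\Big(\sum x_k\Big)^{1+t}\le n^t\sum x_k^{1+t}. \tag{8}$$

Thus the normalizing factor of $\tilde f$ is $1+O(t)$, and $\tilde f\to f$ uniformly as $t\to0$. The nonzero $P_{ij}^{k,l}$ are finitely many, so (8) also gives $\tilde p_j^{\,1+t}=(1+O(t))p_j$. This proves (a).

For (b), let $a=\sum_j\tilde p_je_j^+$, $b=\sum_j\tilde p_je_j^-$ and $c'=c-q(\tilde f,l)_i$. Then $a-b\le c'$ and $|c'|\le3$. By (8), if $t_0$ is small enough, the sum in the conclusion is at most

$$X=(1-\delta/2)a^{1+t}-(1+\delta/2)b^{1+t}.$$

Choose $b_0\ge6/\delta$ with $(1+3/b_0)^2(1-\delta/2)\le1$. If $b\ge b_0$, then $a\le b+3$ gives $X\le-\delta b/2\le-3\le c'$. If $b<b_0$, then $a,b\le b_0+3$, and $X\le a-b+\delta/2$ for small $t_0$. Finally, $|q(f,l)_i-q(\tilde f,l)_i|\le\delta/2$ for small $t_0$. ∎

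## 2. A MODIFIED OPTIMALITY EQUATION; CONSTRUCTION OF MARKOV POLICIES

Call a distortion *admissible* if it is semialgebraic and has Lipschitz constant at most 1. For an admissible $\delta$-distortion $\varphi$, with $\delta$ small, define

$$(Q_\varphi v)_i=\operatorname{val}\Big[\,q_i^{k,l}+\sum_jP_{ij}^{k,l}v_j\ \Big|\ q_i^{k,l}+v_i+\sum_jP_{ij}^{k,l}\varphi(v_j-v_i)\Big]. \tag{9}$$

Here $[A\,|\,B]$ is the matrix game with rows $K(i)$ whose columns are those of $A$ together with those of $B$.

Every entry in (9) is nondecreasing in $v$, and increases by $c$ when $c$ is added to $v$. Hence $Q_\varphi$ is nonexpansive, and for $T>0$ the equation $(1+1/T)V=Q_\varphi V$ has a unique solution. Put $u(T)=V/T$ and $d_{ij}(T)=T(u_j(T)-u_i(T))$. The equation becomes

$$u_i(T)=\operatorname{val}\Big[\,q_i^{k,l}+\sum_jP_{ij}^{k,l}d_{ij}(T)\ \Big|\ q_i^{k,l}+\sum_jP_{ij}^{k,l}\varphi(d_{ij}(T))\Big]. \tag{10}$$

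Considering the largest and smallest components shows that $|u(T)|\le1$. By (F1) and (F3), the limit $u^\varphi=\lim_{T\to\infty}u(T)$ exists.

**LEMMA 4.** *For all large $T$, every $f\in\Phi$ that is optimal in the $N$ matrix games (10) $C\delta$-supports $u^\varphi$ at the scales $T$ and $\varphi(T)$. The witnesses can be taken semialgebraic in $T$ and independent of $f$.*

*Proof.* The first group of columns shows that $u(T)$ is a witness at scale $T$. For the second group, apply Lemma 2 to $u(T)$ with $c=u_i(T)-q(f,l)_i$. It shows that the vector $w^+$ of (7) is a witness at scale $\varphi(T)$. ∎

We say that a policy $\sigma$ *secures* $u$ if there is an $n_1$ such that, for all $i$, all $\tau$ and all $n\ge n_1$,

$$E_{i,\sigma,\tau}\,\frac{q_1+\cdots+q_n}{n}\ge u_i,\qquad E_{i,\sigma,\tau}\liminf_{m\to\infty}\frac{q_1+\cdots+q_m}{m}\ge u_i.$$

A Markov policy needs two scales at each stage. A scale above the current time controls the loss from moving to worse states, and a scale below it controls the rewards.

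**LEMMA 5.** *Let $|u|\le1$, $0<\epsilon\le1$ and $0<a<1<b$. Suppose that for all large $s$ the policy $f(s)$ $\epsilon$-supports $u$ at the scales $s^a$ and $s^b$, with semialgebraic witnesses $z(s)$ and $z'(s)$. Then, for all large $n_0$, the Markov policy that uses $f(n_0+n)$ at stage $n$ secures $u-5\epsilon$.*

*Proof.* Number the stages $m=n_0+1,n_0+2,\dots$. Let $i$ be the initial state, $i_m$ the state at stage $m$, and $E_m$ the expectation given the history up to $i_m$. Put $\Delta_m=z(m)_{i_{m+1}}-z(m)_{i_m}$, and define $\Delta'_m$ in the same way from $z'$. Against every $\tau$,

$$E_m(q_m+m^a\Delta_m)\ge u_{i_m}-\epsilon,\qquad E_m(q_m+m^b\Delta'_m)\ge u_{i_m}-\epsilon. \tag{11}$$

In particular $E_m\Delta_m\ge-3m^{-a}$ and $E_m\Delta'_m\ge-3m^{-b}$. By (F3), $z$ and $z'$ have finite variation. Choose $n_0$ so that

$$\sum_{m>n_0}\big(3m^{-b}+|z'(m+1)-z'(m)|\big)\le\epsilon.$$

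Then $X_m=z'(m)_{i_m}$ is a bounded submartingale up to deterministic errors of total size at most $\epsilon$. It converges almost surely to a limit $X_\infty$, and $EX_m\ge u_i-2\epsilon$ for $n_0<m\le\infty$. Also, by (11),

$$E_m(q_m+m^a\Delta_m)\ge X_m-2\epsilon. \tag{12}$$

The partial sums of the $\Delta_m$ are bounded uniformly over all plays, because $z$ has finite variation. Summation by parts then bounds $|\sum_{m\le n}m^a\Delta_m|$ by a constant times $n^a$. Averaging (12) gives the first requirement, uniformly in $\tau$.

For the second, put $y(m)=z(m)+2\ge0$ and note that

$$\Delta_m^2=y(m)^2_{i_{m+1}}-y(m)^2_{i_m}-2y(m)_{i_m}\Delta_m.$$

The differences of squares have bounded partial sums, and the last term has expectation at most $24m^{-a}$. Hence $\sum_{m\le n}E\Delta_m^2$ is at most a constant times $n^{1-a}$. Summing over dyadic ranges gives $\sum_m m^{2a-2}E\Delta_m^2<\infty$. The strong law for martingales therefore applies to $q_m+m^a\Delta_m$. By (12), the lower limit of the average rewards is at least $X_\infty-2\epsilon$ almost surely. ∎

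The following condition on a vector $u$ asks only that the ratio of the two scales be unbounded.

**(S$_\epsilon$):** for every $\Lambda>1$ there are $T\ge\Lambda$ and $f\in\Phi$ such that $f$ $\epsilon$-supports $u$ at the scales $T$ and $\Lambda T$.

**LEMMA 6.** *Let $|u|\le1$ and $0<\epsilon\le1/2$, and let $u$ satisfy* (S$_\epsilon$).

(a) *There is a $t_1>0$ such that, for every large $T$, some $f$ $\epsilon$-supports $u$ at all scales in $[T,T^{1+t_1}]$.*

(b) *Some power policy secures $u-10\epsilon$.*

*Proof.* (a) By (F2), choose $T(\Lambda)$ in (S$_\epsilon$) semialgebraically. By (F3) it is eventually continuous and asymptotic to $c\Lambda^\alpha$, with $\alpha\ge1$. Fix a rational $t_1\in(0,1/\alpha)$. Every large $T$ equals $T(\Lambda)$ for some $\Lambda\ge T^{t_1}$. Now use Lemma 1(a).

(b) Choose a rational $a<1$ with $b=a(1+t_1)>1$. By (a) and (F2), there is a semialgebraic family $f(s)$ that $\epsilon$-supports $u$ at $s^a$ and $s^b$. Replace each $f_{ik}(s)$ by its leading term $c_{ik}s^{-a_{ik}}$ and normalize, obtaining $\hat f(s)$.

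Given $\delta>0$, we have $|f_{ik}(s)-\hat f_{ik}(s)|\le\delta\hat f_{ik}(s)$ for large $s$. The transition probabilities $p,\hat p$ under any column then satisfy

$$\sum_j\hat p_j(e_j+\delta|e_j|)\ge\sum_jp_je_j\qquad\text{for all } e.$$

Apply Lemma 2 to each witness, with $\varphi$ the identity. For $\delta$ small enough, it shows that $\hat f(s)$ $2\epsilon$-supports $u$ at both scales. By (F2) the new witnesses may be taken semialgebraic, and Lemma 5 applies. ∎

## 3. AN UPPER BOUND; CHARACTERIZATION OF THE MARKOV GUARANTEE

We now choose a distortion for which (10) bounds every Markov policy from above. In the next lemma, the vectors $w(t,S)$ are potential functions for player 2, and $\zeta(f,t,S)$ measures how well $f$ can do against one of them.

**LEMMA 7.** *Let $\delta$ be small and $\Lambda>1$. There is an admissible $4\delta$-distortion $\varphi$, with $\varphi(T)\le T/\Lambda$ for large $T$, that has the following property. There exist positive constants $t_0,\beta,B,S_0$, an integer $J$, vectors $w(t)$ and $w(t,S)$, and numbers $\zeta(f,t,S)\in[0,B]$, measurable in $t$, such that for all $f\in\Phi$, $t\in[0,t_0]$ and $S\ge S_0$,*

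$$|w(t)-u^\varphi|\le C\delta,\qquad |w(t,S)-w(t)|\le S^{-\beta}, \tag{13}$$

$$D_S(f,w(t,S))\le w(t)+C\delta+\zeta(f,t,S), \tag{14}$$

$$\frac1{Jt_0}\sum_{h=1}^J\int_0^{t_0}\zeta(f,t,2^hS)\,dt\le\delta. \tag{15}$$

*The constant $C$ depends on neither $\delta$ nor $\Lambda$.*

*Proof.* *Step 1: the distortion.* Take $t_0$ from Lemma 3. Choose an integer $H$ with $(1-\delta)^H\le1/\Lambda$, and put $\kappa=\delta(1-\delta)^H$. Let $n_2$ be the largest number of actions of player 2 in any state.

Starting from $A_0=1$, define for $a=0,\dots,H-1$

$$W_a=A_a/\kappa,\qquad B_a=6NW_a^2,$$

and choose $A_{a+1}\ge2A_a$ so large that

$$B_a\,\frac{\log(16W_a^2/\kappa^2)}{t_0\log A_{a+1}}\le\frac{\delta}{2HN^2n_2}. \tag{16}$$

Let $\psi(A_a)=(1-\delta)^a$ for $0\le a\le H$. Extend $\psi$ linearly between these points, and as a constant on $[0,1]$ and on $[A_H,\infty)$. Put $\varphi(d)=d\,\psi(|d|)$. Since $-4\delta\le d\psi'(d)/\psi(d)\le0$ wherever the derivative exists, $\varphi$ is an admissible $4\delta$-distortion. For $T\ge A_H$ we have $\varphi(T)\le T/\Lambda$.

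*Step 2: the potentials.* Let $u(T)$ solve (10) for this $\varphi$. Given $t$ and $S$, put $T=S^{1/(1+t)}$. Let $\delta_1=3(N+2)\delta$ and $\delta_2=(1+\delta_1)^2(1+\delta)-1$, so that $\delta_2=O(\delta)$.

Let $w(t,S)$ be the vector $w^-$ of Lemma 2 for the vector $u(T)$, the scale $T$, the distortion $\langle\cdot\rangle^{1+t}$ and the parameter $\delta_2$. For large $T$ the order of the components of $u(T)$ is fixed. By (7), the successive gaps of $w(t,S)$ are

$$\rho^{-a}\,(u_{a+1}(T)-u_a(T))^{1+t}.$$

By (F3), $u(T)$ converges at least as fast as a negative power of $T$. Hence $w(t,S)$ has a limit $w(t)$ as $S\to\infty$, and (13) holds for suitable $\beta$ and $S_0$.

*Step 3: the error term.* Let $\zeta(f,t,S)$ be the sum of $B_a$ over all quadruples $(i,l,j,a)$, with $0\le a<H$, for which

$$|d_{ij}(T)|\ge A_{a+1}\quad\text{and}\quad \kappa^2/2\le P(f,l)_{ij}\,|d_{ij}(T)|^{1+t}\le2W_a^2. \tag{17}$$

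It is bounded by a constant $B$.

To prove (14), fix $i$, write $d_j=d_{ij}(T)$, and take $\tilde f$ from Lemma 3. Some column of (10) yields at most $u_i(T)$ against $\tilde f$. Let $l$ be the action of that column, and define $p_j,\tilde p_j$ as in Lemma 3.

Put $y_j=\tilde p_j|d_j|$. Add an index $0$, representing the reward, with $y_0=d_0=1$. Let $Y=\max_{0\le j\le N}y_j$, and call $j$ *significant* if $y_j\ge\kappa Y$. There are two cases.

*Case A: for some $a<H$ there are significant indices $j,j'$ with $|d_{j'}|\le A_a$ and $|d_j|\ge A_{a+1}$.*

Here $\kappa Y\le y_{j'}\le A_a$, so $1\le Y\le W_a$. Also $j\ne0$ and $\kappa\le y_j\le W_a$. By Lemma 3(a), the quadruple $(i,l,j,a)$ satisfies (17), so $\zeta\ge B_a$. Lemma 3(a) also gives $p_m|d_m|^{1+t}\le2W_a^2$ for every state $m$. The bound on differences in Lemma 2 now yields

$$D_S(f,w(t,S))_i\le1+4NW_a^2\le u_i(T)+\zeta(f,t,S).$$

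*Case B: there is no such $a$.*

We first show that

$$q(\tilde f,l)_i+\sum_{j\ge1}\tilde p_j(d_j-\delta_1|d_j|)\le u_i(T)+\delta_1. \tag{18}$$

This is immediate if the chosen column belongs to the first group. Suppose it belongs to the second. In Case B the values $\psi(|d_j|)$ at any two significant indices have ratio at least $(1-\delta)^2$. Let $\bar\psi$ be this value at an index that attains $Y$. Then

$$|\psi(|d_j|)/\bar\psi-1|\,y_j\le3\delta Y,\qquad 0\le j\le N. \tag{19}$$

For significant $j$ this follows from the ratio bound. For the other $j$ the left side is at most $(1-\delta)^{-H}\kappa Y=\delta Y$.

Put $c=u_i(T)-q(\tilde f,l)_i$, so that $|c|\le2$ and $\sum_{j\ge1}\tilde p_j\varphi(d_j)\le c$. Divide by $\bar\psi$, and use (19) with $j\ge1$ on the left and with $j=0$ on the right. The result is $\sum_{j\ge1}\tilde p_jd_j\le c+\delta_1Y$. Since $Y\le1+\sum_{j\ge1}y_j$, this proves (18).

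Now apply Lemma 3(b) with $e_j=d_j-\delta_1|d_j|$. By the definition of $\delta_2$,

$$q(f,l)_i+\sum_{j\ge1}p_j\big(\langle d_j\rangle^{1+t}-\delta_2|d_j|^{1+t}\big)\le u_i(T)+\delta_1+\delta.$$

Lemma 2 gives $D_S(f,w(t,S))_i\le u_i(T)+C\delta$.

In both cases (14) follows, because $|u(T)-w(t)|\le C\delta$ for large $S$.

*Step 4: averaging.* Fix $f$ and a quadruple $(i,l,j,a)$, and write $p=P(f,l)_{ij}$. By (F3), $|d_{ij}(T)|$ either converges or grows like a positive power of $T$. The thresholds on $S$ below do not depend on $f$ or $t$.

Suppose it converges to $c$. For large $S$, (17) then requires $c\ge A_{a+1}$ and $\kappa^2/4\le pc^{1+t}\le4W_a^2$. This confines $t$ to an interval of length at most $\log(16W_a^2/\kappa^2)/\log A_{a+1}$. By (16), all quadruples of this kind together contribute at most $\delta/2$ to the left side of (15).

Suppose instead that $|d_{ij}(T)|\sim cT^\alpha$ with $\alpha>0$. For large $S$, the number $|d_{ij}(T)|^{1+t}$ is within a factor 2 of $c^{1+t}S^\alpha$. So, for each $t$, the number of $h$ for which (17) holds at $2^hS$ has a bound independent of $f,t,S$ and $J$. For $J$ large, these quadruples also contribute at most $\delta/2$. ∎

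**LEMMA 8.** *Let $\varphi$ be as in Lemma 7. For every Markov policy $\sigma=(f_1,f_2,\dots)$ and every initial state $i$, player 2 has a pure Markov policy $\tau$ with $g(\sigma,\tau)_i\le u_i^\varphi+C\delta$.*

*Proof.* Let $R=\lceil1/\delta\rceil$. Block $m$ consists of the stages $R^{m-1}<n\le R^m$. Let $\ell_m$ be its length, and put $S_{m,h}=2^hm\ell_m$. Call the block *good for $t$* if, for some $h\in\{1,\dots,J\}$,

$$\sum_{n\ \text{in block}\ m}\zeta(f_n,t,S_{m,h})\le2\delta\ell_m. \tag{20}$$

By (15) and Markov's inequality, each late block is good for a set of $t$ of measure at least $t_0/2$. Hence there is a $t$ with

$$\sum_{m\ \text{good for}\ t}1/m=\infty. \tag{21}$$

Otherwise the share of good blocks in $\sum_{m\le n}1/m$ would tend to zero for every $t$, contrary to the bounded convergence theorem. Fix such a $t$. Write $w=w(t)$ and $V_n=Ew_{i_n}$, where $i_n$ is the state at stage $n$.

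Player 2 uses two kinds of play.

*Waiting.* Divide (14) by $S$ and let $S\to\infty$. We find that for every $f$ and every state $j$ there is an $l$ with $\sum_{j'}P(f,l)_{jj'}w_{j'}\le w_j$. By choosing such actions against $f_n$, player 2 obtains $V_{n+1}\le V_n$.

*Attacking a good block.* Take $S=S_{m,h}$ as in (20), and put $w'=w(t,S)$. At each stage of the block, player 2 chooses an action that attains the minimum in $D_S(f_n,w')$. With $C_0$ the constant in (14),

$$Eq_n+S\,(Ew'_{i_{n+1}}-Ew'_{i_n})\le V_n+C_0\delta+\zeta(f_n,t,S). \tag{22}$$

Let $V$ and $V'$ be the values of $V_n$ at the start of this block and of the next. The right side of (22) exceeds $Eq_n$ by at most $B+4$. By (13), for large $m$,

$$V_n\le V+(B+4)\ell_m/S+2S^{-\beta}\le V+(B+4)/m \tag{23}$$

throughout the block, and $V'$ satisfies the same bound.

Let $\bar q$ be the expected average reward in the block. Average (22) over the block and use (13), (20) and (23). Since $mS^{-\beta}\to0$, we obtain for large $m$

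$$\bar q+2^hm\,(V'-V)\le V+(C_0+3)\delta.$$

Call the attack a *success* if $\bar q\le V+(C_0+4)\delta$. If it is not a success, then

$$V'\le V-\delta/(2^Jm). \tag{24}$$

Choose $m_0$ so large that these estimates hold from block $m_0$ on, and that $2(B+4)/m_0\le\delta$. Player 2 waits until block $m_0$. He then attacks every good block, waiting in the others, until there is a success. After a success in block $m$ he waits until block $2m$ and starts again. Success is defined by expectations, so this rule determines a pure Markov policy.

Since $V_n$ is bounded, (21) and (24) show that every series of attacks ends in a success. So there are infinitely many successes. From one block to the next, $V$ increases only at a success, and by (23) the total increase is at most $2(B+4)/m_0\le\delta$. Each successful block therefore has $\bar q\le w_i+(C_0+5)\delta$. The earlier stages form a fraction $1/R\le\delta$ of all stages up to the end of that block. Thus $g(\sigma,\tau)_i\le w_i+C\delta$, and (13) completes the proof. ∎

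**THEOREM 1.** *In every finite stochastic game, the Markov guarantee defined by (1) and (2) has the following properties.*

(a) *$\gamma^*$ is the largest vector in $[-1,1]^N$ that satisfies* (S$_\epsilon$) *for every $\epsilon>0$.*

(b) *For every $\epsilon>0$, some power policy (4) secures $\gamma^*-\epsilon$. Conversely, against every Markov policy $\sigma$, and for every $i$, some pure Markov policy $\tau$ has $g(\sigma,\tau)_i\le\gamma^*_i+\epsilon$.*

(c) *Formula (3) holds.*

(d) *$\gamma^*$ is a semialgebraic function of the rewards and transition probabilities. For rational data its components are algebraic numbers that can be computed exactly, and it is decidable whether $\gamma^*=g^*$.*

*Proof.* (a), (b) Fix a small $\delta$. For each integer $\Lambda\ge2$, let $u^\Lambda$ be the vector $u^\varphi$ for the distortion of Lemma 7. Let $u$ be a limit point of these vectors as $\Lambda\to\infty$.

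Lemma 8 gives $\gamma^*\le u+C\delta$. By Lemmas 4 and 1(a), $u$ satisfies (S$_{C\delta}$). By Lemma 6(b), some power policy secures $u-C\delta$, so $u\le\gamma^*+C\delta$. Hence $|u-\gamma^*|\le C\delta$.

As $\delta$ is arbitrary, $\gamma^*$ satisfies every (S$_\epsilon$), and the first claim of (b) follows. The second claim is Lemma 8, applied to a $u^\Lambda$ within $\delta$ of $u$. Finally, by Lemma 6(b), every vector in $[-1,1]^N$ that satisfies all the conditions (S$_\epsilon$) is at most $\gamma^*$.

(c) The inner limit in (3) exists by (F3), and it is nonincreasing in $\Lambda$. Let $c_i$ be the double limit. By (a), there are arbitrarily large $T$ for which one policy $\epsilon$-supports $\gamma^*$ on all of $[T,\Lambda T]$. Lemma 1(b) therefore gives $c_i\ge\gamma_i^*$.

For the converse, (F4) shows that the total variation of $r\mapsto v(r,f)$ is at most some $C_1$, for every $f$. Fix a small $\epsilon$ and an integer $n\ge C_1/\epsilon$. Given $\Lambda$, choose $r\le1/\Lambda$ and $f$ with $v(s,f)_i\ge c_i-\epsilon$ for all $s\in[r/\Lambda^n,r]$.

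For one of the rates $s=r,r/\Lambda,\dots,r/\Lambda^{n-1}$ we have $|v(s,f)-v(s/\Lambda,f)|\le\epsilon$. Then $f$ $\epsilon$-supports $v(s,f)$ at the scales $1/s$ and $\Lambda/s$. A limit point $u$ of these vectors $v(s,f)$, as $\Lambda\to\infty$, satisfies (S$_{2\epsilon}$) and $u_i\ge c_i-\epsilon$. Lemma 6(b) gives $\gamma_i^*\ge c_i-21\epsilon$.

(d) Part (a) defines $\gamma^*$ by a first-order formula in the data. The vector $g^*$ is also first-order definable, as the limit of the normalized discounted values. Apply (F1). ∎

*Remark 1.* By part (b) and Fatou's lemma, $\gamma^*$ is unchanged if (1) is replaced by the expected lower limit of the averages. It is also unchanged if the guarantee is required uniformly in all long finite games. Nothing is claimed for criteria based on upper limits.

*Remark 2.* Consider the Big Match with rewards $\pm1$. If $f$ plays the absorbing row with probability $x$, then $v(r,f)=-|r-x|/(r+x)+O(r)$ in the nonabsorbing state. The inner limit in (3) equals $(1-\sqrt\Lambda)/(1+\sqrt\Lambda)$. It decreases from $g^*=0$ to $\gamma^*=-1$.

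*Remark 3.* The following game illustrates the phenomenon found in [9]. It has absorbing states $\oplus$ and $\ominus$, with rewards $1$ and $-1$, and two other states with next states

$$\text{state 1: }\begin{pmatrix}1&1\\2&\oplus\end{pmatrix},\qquad\text{state 2: }\begin{pmatrix}2&1\\1&\ominus\end{pmatrix}.$$

The upper left entry of state 1 has reward $1$, and the other seven entries have reward $-1$. No stationary policy guarantees more than $-1$ in states 1 and 2.

Let $f$ play the second row with probability $s^2$ in state 1 and $s$ in state 2. For $s$ small relative to $\delta$, the witness $(1-\delta,\,1-\delta-3s,\,1,\,-1)$ shows that $f$ $4\delta$-supports $(1,1,1,-1)$ whenever $2/(\delta s^2)\le T\le\delta/s^3$. Hence $\gamma_1^*=\gamma_2^*=1$.

## 4. VALUE-ITERATION FOR THE MARKOV GUARANTEE

The distortion of Lemma 7 was needed only for the proof. For computation, a simple one will do. For small rational $\eta>0$ let

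$$\varphi_\eta(d)=d\,\min\{1,|d|^{-\eta}\}.$$

This is an admissible $\eta$-distortion. Write $Q_\eta$ for the operator (9) and $\gamma^\eta$ for the limit $u^{\varphi_\eta}$. Let $f^\eta(T)$ be any policy that is optimal in the corresponding matrix games (10).

**THEOREM 2.** *In every finite stochastic game, and for small rational $\eta>0$:*

(a) *$\lim_{n\to\infty}Q_\eta^nv/n=\gamma^\eta$ for every $v\in\mathbb R^N$.*

(b) *Let $b$ be rational with $1<b<1/(1-\eta)$. For all large $n_0$, the Markov policy that uses $f^\eta((n_0+n)^b)$ at stage $n$ secures $\gamma^\eta-C\eta$. In particular, $\gamma^\eta\le\gamma^*+C\eta$.*

(c) *$\gamma^\eta\to\gamma^*$ as $\eta\to0$.*

*Proof.* (a) We use a theorem of Neyman [15] (see also [5], Theorem 3). If $Q$ is a semialgebraic nonexpansive self-map of $\mathbb R^N$ and $W_\lambda=Q((1-\lambda)W_\lambda)$, then $\lim_n Q^nv/n$ and $\lim_{\lambda\to0}\lambda W_\lambda$ exist and are equal. For $Q=Q_\eta$ and $\lambda=1/(1+T)$ we have $\lambda W_\lambda=u(T)$.

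(b) By Lemma 4, $f^\eta(s^b)$ $C\eta$-supports $\gamma^\eta$ at the scales $s^{b(1-\eta)}$ and $s^b$. Apply Lemma 5.

(c) Fix a small $\delta$ and take $t_0$ from Lemma 3. By Theorem 1(a) and Lemma 6(a), we may decrease $t_0$ so that, for every large $T$, some $f$ $\delta$-supports $\gamma^*$ at all scales in $[T,T^{1+t_0}]$. Fix such a $T$ and $f$.

Let $\eta\le\delta$, and let $u=u(T)$ and $d_{ij}=d_{ij}(T)$ come from (10) with $\varphi_\eta$. Define

$$G_{il}(t)=q(f,l)_i+\sum_jP(f,l)_{ij}\big(\langle d_{ij}\rangle^{1+t}-\delta|d_{ij}|^{1+t}\big)-u_i-2\delta,$$

and put $G_i=\min_lG_{il}$.

Given $t\in[0,t_0]$, some column of (10) yields at most $u_i$ against the policy $\tilde f$ of Lemma 3. If it belongs to the first group, apply Lemma 3(b) with $e_j=d_{ij}$. If it belongs to the second, apply it with $e_j=\langle d_{ij}\rangle^{1-\eta}$, which differs from $\varphi_\eta(d_{ij})$ by at most $\eta$. We conclude that

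$$G_i(t)\le0\quad\text{or}\quad G_i(t-\eta(1+t))\le0. \tag{25}$$

Each $G_{il}$ is a real exponential sum in $t$ with at most $N+1$ terms. It either vanishes identically or has at most $N$ zeros. So $[0,t_0]$ contains an open interval $I$, of length at least $t_0/C$, on which every $G_{il}$ has constant sign.

If $2\eta<t_0/C$, then $I$ contains two points $t$ and $t-\eta(1+t)$. By (25), $G_i\le0$ on $I$ for every $i$. Fix $t\in I$. Lemma 2, for the distortion $\langle\cdot\rangle^{1+t}$, gives a vector $w^-$ with

$$|w^--u|\le C\delta,\qquad D_{T^{1+t}}(f,w^-)\le u+C\delta.$$

Since $f$ $\delta$-supports $\gamma^*$ at the scale $T^{1+t}$, Lemma 1(b) yields $\gamma^*\le u(T)+C\delta$.

The restriction on $\eta$ does not involve $T$. Letting $T\to\infty$ gives $\gamma^*\le\gamma^\eta+C\delta$ for all sufficiently small $\eta$. Together with (b), this proves (c). ∎

Theorem 2 leads to the following procedure.

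**Algorithm 1**

*Step 0.* Choose a small rational $\eta>0$, a rational $b\in(1,1/(1-\eta))$, and $v(0)\in\mathbb R^N$.

*Step 1.* For $n=0,1,\dots$, compute $v(n+1)=Q_\eta v(n)$. Each iteration solves $N$ matrix games, with twice as many columns as in ordinary value-iteration. For large $n$, use $v(n)/n$ as an approximation of $\gamma^*$.

*Step 2.* To obtain a policy, fix a large $n_0$. For stage $n$ put $T=(n_0+n)^b$. Solve (10), which is the fixed point equation of the contraction $V\mapsto Q_\eta V/(1+1/T)$, and use optimal actions of its matrix games.

*Remark 4.* Theorem 2(b) bounds the amount by which $\gamma^\eta$ can exceed $\gamma^*$. In the other direction we have proved convergence but no rate, and we make no claim about running time. Exact values are available from Theorem 1(d).

## 5. APPENDIX: ON REDUCING POLICIES WITH FINITE PUBLIC MEMORY TO MARKOV POLICIES

A policy with *finite public memory* has a finite set $M$ of memory states and a given initial memory state. The action at stage $n$ is drawn from a distribution that depends on $n$, the state and the memory. The next memory state is drawn from a distribution that may depend, in addition, on both actions and on the next state. Player 2 observes the current memory before he acts.

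**THEOREM 3.** *In every finite stochastic game, every policy $\sigma$ with finite public memory satisfies $\inf_\tau g(\sigma,\tau)_i\le\gamma_i^*$ for all $i$.*

*Proof.* Form a game on $\Omega\times M$. In state $(i,\mu)$, player 1 chooses an action $k\in K(i)$ together with a map $L(i)\times\Omega\to M$ that determines the next memory state. The policy $\sigma$ corresponds to a Markov policy in this game, and every Markov policy of player 2 in this game is available to him against $\sigma$.

Let $\hat\gamma$ be the Markov guarantee of the new game. Permutations of $M$ are symmetries of it, so $\hat\gamma_{(i,\mu)}=u_i$ is independent of $\mu$. By Theorem 1(b), it suffices to show that $u\le\gamma^*$.

Fix $\epsilon$ and $\Lambda$, and let $n$ be the number of elements of $\Omega\times M$. By Theorem 1(a), some stationary policy $\hat f$ of the new game $\epsilon$-supports $\hat\gamma$ at scales $T\ge\Lambda$ and $\Lambda^nT$. For $S$ between these scales, take the witnesses $z(S)$ from the proof of Lemma 1(a). Then $Sz(S)$ is affine in $S$.

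For each $i$, the function $\max_\mu Sz(S)_{(i,\mu)}$ has fewer breakpoints than $M$ has elements. There are thus fewer than $n$ breakpoints in all, and one of the intervals $[\Lambda^{a}T,\Lambda^{a+1}T]$, $0\le a<n$, has none in its interior. On this interval each maximum is attained at a fixed $\mu(i)$.

Let $f$ use in state $i$ the distribution of $k$ under $\hat f$ in state $(i,\mu(i))$, and put $z_i=z(S)_{(i,\mu(i))}$. Since $z_j\ge z(S)_{(j,\mu)}$ for all $j$ and $\mu$, we have $D_S(f,z)\ge u-\epsilon$. Also $|z-u|\le\epsilon$. So $f$ $\epsilon$-supports $u$ on the whole interval. Hence $u$ satisfies (S$_\epsilon$) for every $\epsilon$, and Theorem 1(a) gives $u\le\gamma^*$. ∎
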